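# A Short Convergence Proof for a Self-Adaptive Projection Method for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of He, Zhang and Han (2011). It states that, for a solvable variational inequality in $\mathcal R^n$ with a continuous monotone mapping, the iterates of their self-adaptive projection method converge to a solution. Our proof uses only the basic inequality of the projection and compactness. It needs no comparison of residuals at different parameters and no case distinction on the step sizes. The original proof relies on a positive lower bound for the step sizes, and an example shows that this bound can fail under the stated assumptions. The new proof therefore also closes a gap.

**Key words:** Variational inequalities, projection methods, self-adaptive step sizes, global convergence.

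## 1 Introduction

Let $\Omega\subseteq\mathcal R^n$ be nonempty, closed and convex, and let $F:\mathcal R^n\to\mathcal R^n$ be continuous. The variational inequality problem VIP$(F,\Omega)$ asks for a point $u^*\in\Omega$ with

$$F(u^*)^T(v-u^*)\ge 0,\quad \forall v\in\Omega. \tag{1}$$

Projection methods approach (1) through values of $F$ and the projection $P_\Omega$. Korpelevich's extragradient method [6] converges for solvable problems when $F$ is monotone and Lipschitz continuous and the step is small enough. Line searches remove the Lipschitz condition, as in Sun [9], Iusem and Svaiter [5], and Solodov and Svaiter [8]. In self-adaptive methods, such as those of Han and Lo [3] (see also [8]), each search starts from a multiple of the previously accepted step.

He, Zhang and Han [4] modified the direction of Han and Lo. Their main result, [4, Theorem 3.4], asserts convergence whenever $F$ is continuous and monotone and (1) has a solution. The proof first derives a descent inequality for the distance to a solution. It then combines three imported facts about the step sizes and the residual $e(u,\beta)=u-P_\Omega[u-\beta F(u)]$:

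- the step sizes are bounded away from zero;
- $\|e(u,\beta)\|$ is nondecreasing in $\beta$;
- the solutions are the zeros of the continuous mapping $e(\cdot,\beta)$.

The first of these can fail when $F$ is merely continuous (Section 4). We know of no other proof for this algorithm.

The closest analyses we know that allow vanishing steps concern other algorithms. They are due to Bello-Cruz, Díaz Millán and Phan [1, Theorem 3.6] and to Wang, Liu and Yang [10, Lemma 4.3 and Theorem 4.1]. Each gives one argument for step sizes with a positive limit and a second for step sizes tending to zero. The second takes limits along steps that were rejected or reduced.

In this paper we prove the theorem under its original assumptions, without the three facts above and without a case distinction. The idea is as follows. If the scaled residual $\|e(u_k,\beta_k)\|/\beta_k$ stayed away from zero, the line search would never reject a small step. Every iteration would then reduce the squared distance to a solution by a fixed amount, which is impossible.

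This pattern of reasoning is borrowed from trust-region methods, where the radius cannot collapse while the gradient stays away from zero; see Powell [7] and [2, Chapter 6]. The descent inequality is that of [4], and we prove it again in full. The final limit in the scaled projection inequality is standard and also appears in [1, 10]. Our contribution is to show that these elements alone prove the theorem.

Section 2 contains the projection inequality and the assumptions. Section 3 states the algorithm and proves its convergence. Section 4 gives the example, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega[z]$ for the point of $\Omega$ nearest to $z$. The following standard lemma is all that we need about it.

**Lemma 2.1.** *Let $z\in\mathcal R^n$, $p=P_\Omega[z]$ and $v\in\Omega$. Then*

$$(z-p)^T(p-v)\ge0, \tag{2}$$

*and hence*

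$$\|p-v\|\le\|z-v\|. \tag{3}$$

*Proof.* On $[0,1]$, the function $t\mapsto\|z-p+t(p-v)\|^2$ is smallest at $t=0$. Its derivative there is thus nonnegative, which is (2). Expanding $\|(z-p)+(p-v)\|^2$ gives (3). □

Besides the continuity of $F$, we make the two assumptions of [4]:

(a) $F$ is monotone on $\Omega$, that is, $(u-v)^T[F(u)-F(v)]\ge0$ for all $u,v\in\Omega$;

(b) the set $\Omega^*$ of solutions of (1) is nonempty.

## 3 The algorithm and convergence analysis

**Algorithm 3.1** (He, Zhang and Han [4]).

STEP0. Choose $l,\eta\in(0,1)$, $\gamma\in(0,2)$, $\theta_1,\theta_2>1$, $\varepsilon\ge0$ and $u_0\in\Omega$. Put $\beta_0=1$ and $k=0$.

STEP1. Compute $e_k=u_k-P_\Omega[u_k-\beta_kF(u_k)]$. Stop if $\|e_k\|\le\varepsilon$.

STEP2. Try $\alpha=\beta_k,\ \beta_kl,\ \beta_kl^2,\dots$ in turn, and let $\alpha_k$ be the first trial value satisfying

$$\beta_k\|F(u_k)-F(u_k-\alpha e_k)\|\le\eta\|e_k\|. \tag{4}$$

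STEP3. With $y_k=u_k-\alpha_ke_k$, compute

$$d_k=\alpha_k[e_k-\beta_kF(u_k)]+\beta_kF(y_k),\qquad g_k=\alpha_k\{e_k-\beta_k[F(u_k)-F(y_k)]\},$$

$$\rho_k=e_k^Tg_k/\|d_k\|^2,\qquad u_{k+1}=P_\Omega[u_k-\gamma\rho_kd_k].$$

STEP4. If $\beta_k\|F(u_k)-F(y_k)\|\le0.3\|e_k\|$, put $\beta_{k+1}=\min\{1,\theta_1\theta_2\alpha_k\}$. Otherwise put $\beta_{k+1}=\min\{1,\theta_1\alpha_k\}$. Increase $k$ by one and return to STEP1.

**Remark 3.1.** In [4], the factor $\theta_2$ is applied at the end of an iteration and $\theta_1$ at the start of the next. Merging them in STEP4 does not change the iterates. We allow $\varepsilon=0$ because the convergence theorem concerns runs that are not cut off by a tolerance.

STEP2 is finite, since the right side of (4) is positive and the left side tends to zero with $\alpha$. By induction,

$$0<\alpha_k\le\beta_k\le1\quad\text{and}\quad\beta_{k+1}\ge\alpha_k. \tag{5}$$

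Thus every trial point $u_k-\alpha e_k$ lies on the segment joining $u_k$ to $u_k-e_k$, which is contained in $\Omega$. Also, (2) with $z=u_k-\beta_kF(u_k)$ reads

$$[e_k-\beta_kF(u_k)]^T(u_k-e_k-v)\ge0,\quad\forall v\in\Omega. \tag{6}$$

We first prove the descent inequality of [4, Theorems 3.2 and 3.3].

**Lemma 3.1.** *Assume (a) and (b). If the algorithm does not stop at iteration $k$, then $d_k\ne0$ and, for every $u^*\in\Omega^*$,*

$$\|u_{k+1}-u^*\|^2\le\|u_k-u^*\|^2-\gamma(2-\gamma)\left(\frac{(1-\eta)\,\alpha_k\|e_k\|^2}{\|d_k\|}\right)^2. \tag{7}$$

*Proof.* By the definitions of $d_k$ and $g_k$,

$$d_k^T(u_k-u^*)-e_k^Tg_k=\alpha_k[e_k-\beta_kF(u_k)]^T(u_k-e_k-u^*)+\beta_kF(y_k)^T(y_k-u^*).$$

The first term on the right is nonnegative by (6). So is the second, since $F(y_k)^T(y_k-u^*)\ge F(u^*)^T(y_k-u^*)\ge0$. Together with (4) and the Cauchy–Schwarz inequality, this gives

$$d_k^T(u_k-u^*)\ge e_k^Tg_k\ge(1-\eta)\alpha_k\|e_k\|^2>0. \tag{8}$$

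Hence $d_k\neq0$ and $\rho_k>0$. By (3) and the first inequality in (8),

$$\|u_{k+1}-u^*\|^2\le\|u_k-u^*-\gamma\rho_kd_k\|^2\le\|u_k-u^*\|^2-(2\gamma-\gamma^2)\frac{(e_k^Tg_k)^2}{\|d_k\|^2}.$$

The second inequality in (8) now yields (7). □

**Theorem 3.2.** *Let $F$ be continuous and assume (a) and (b). Then every infinite sequence $\{u_k\}$ produced by Algorithm 3.1 converges to a point of $\Omega^*$.*

*Proof.* By (7), $\{u_k\}$ is bounded. So is $\{e_k\}$, because (3) with $v=u_k$ gives $\|e_k\|\le\beta_k\|F(u_k)\|$. All iterates and trial points therefore lie in one compact set, on which $F$ is bounded and uniformly continuous. In particular, $\{d_k\}$ is bounded.

Let $c=\inf_k\|e_k\|/\beta_k$, and suppose that $c>0$. Uniform continuity gives $\delta\in(0,1)$ such that

$$\|F(u_k)-F(u_k-\alpha e_k)\|\le\eta c\le\eta\|e_k\|/\beta_k\quad\text{for all }k\text{ and all }\alpha\in(0,\delta].$$

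So (4) never rejects a value $\alpha\le\delta$. List the trial values of the whole run in the order in which they are tried. The list starts at $1$. By (5), it decreases only after a rejection, and then by the factor $l$. It therefore stays above $l\delta$, and

$$\alpha_k\|e_k\|^2\ge c^2\alpha_k\beta_k^2\ge c^2(l\delta)^3\quad\text{for all }k.$$

By (7), $\|u_k-u^*\|^2$ then drops by at least a fixed positive amount at every iteration, which is impossible. Hence $c=0$.

Since no $e_k$ is zero, there is a subsequence along which $e_k/\beta_k\to0$, and so $e_k\to0$. By compactness we may also assume that $u_k\to\bar u\in\Omega$ along it. Dividing (6) by $\beta_k$ and passing to the limit gives

$$F(\bar u)^T(v-\bar u)\ge0,\quad\forall v\in\Omega,$$

so $\bar u\in\Omega^*$. By (7), $\|u_k-\bar u\|$ is nonincreasing. It tends to zero along a subsequence, and hence $u_k\to\bar u$. □

**Remark 3.2.** If $\varepsilon=0$ and the algorithm stops at iteration $k$, then $e_k=0$, and (6) says that $u_k\in\Omega^*$. If $\varepsilon>0$, the algorithm must stop, since an infinite run would have $c\ge\varepsilon$.

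**Remark 3.3.** Assumption (a) was used only to obtain $F(y)^T(y-u^*)\ge0$ for all $y\in\Omega$ and $u^*\in\Omega^*$. The theorem therefore remains true with pseudomonotonicity in place of (a). Likewise, STEP4 may be replaced by any rule with $\alpha_k\le\beta_{k+1}\le1$.

## 4 Example

The proof in [4] uses $\inf_k\alpha_k>0$, which is inequality (13) there, and its consequence $\inf_k\beta_k>0$. In our proof such a bound appears only under the supposition $c>0$, which is then refuted. The following example shows that the unconditional bounds do not follow from continuity, (a) and (b).

**Example 4.1.** Let $\Omega=\mathcal R$ and let $F(u)=u^{1/3}$ be the real cube root. This mapping is continuous and monotone, and $\Omega^*=\{0\}$. Take $u_0=1$, $\gamma=1$, $\varepsilon=0$ and any admissible $l,\eta,\theta_1,\theta_2$.

Suppose that $u_k>0$. Then $e_k=\beta_kF(u_k)>0$, and (4) gives $|F(u_k)-F(y_k)|\le\eta F(u_k)$, which forces $y_k>0$. Moreover $d_k=\beta_kF(y_k)$ and $g_k=\alpha_kd_k$, so $\rho_kd_k=\alpha_ke_k$ and

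$$u_{k+1}=y_k=u_k-\alpha_k\beta_ku_k^{1/3}>0.$$

By induction the run is infinite, and $\alpha_k^2\le\alpha_k\beta_k<u_k^{2/3}$ for every $k$. Theorem 3.2 gives $u_k\to0$. Hence $\alpha_k\to0$, and also $\beta_{k+1}\le\theta_1\theta_2\alpha_k\to0$.

## 5 Conclusions

The method of He, Zhang and Han converges for every solvable variational inequality in $\mathcal R^n$ with a continuous monotone mapping, as they stated, although its step sizes may tend to zero. Once the descent inequality is known, one use of uniform continuity shows that the scaled residuals have infimum zero, and the projection inequality identifies the limit as a solution.
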